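\documentclass[11pt,amsmath,amssymb,aps,nofootinbib]{revtex4-1}
\usepackage{geometry}
\usepackage{stmaryrd}
\usepackage{amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ldb}{\llbracket}
\newcommand{\rdb}{\rrbracket}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wt}{\widetilde{W}}
\newtheorem*{theorem}{Theorem}

\begin{document}

\title{Heap freeness of random local interactions by a ping-pong argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Morampudi and Laumann showed that local interactions with bounded spectra and independent Haar random eigenvectors become \emph{heap free} as the qudit dimension $N$ grows.
We give a short, self-contained proof for arbitrary interaction graphs.
It uses no Weingarten calculus and no sum over diagrams, permutations or partitions.
We pull a diagonal matrix of random signs out of each unitary and attach one projector to each interaction.
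Three elementary properties of these projectors then give the result by ping-pong.
For a heap of $p$ traceless factors of norm at most one, the trace moment is at most $90\,p^3\sqrt{\ln N/N}$ in modulus for all $N\ge3$, whatever the number of qudits.
\end{abstract}

\maketitle

\section{Introduction}

Take a collection of qudits and couple them by interactions with random eigenvectors.
Interactions on disjoint qudits are classically independent, and interactions on identical sets of qudits are freely independent in high dimension.
A single rule, heap freeness, covers these two cases and every pattern of partial overlap between them~\cite{ML}.
Can one see why it holds without computing the Haar average?

We work with the model of Morampudi and Laumann~\cite{ML}.
There are $n$ qudits, of dimensions $N_q$, and the Hamiltonian is
\begin{equation}
H=\sum_{i=1}^M O^i,\qquad O^i=U^i\lambda^iU^{i\dagger}.
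\end{equation}
Interaction $i$ has a nonempty support $\partial i$, with Hilbert space $\mathcal H_i=\bigotimes_{q\in\partial i}\mathbb C^{N_q}$.
The $\lambda^i$ are deterministic real diagonal matrices and the $U^i$ are independent Haar unitaries on the $\mathcal H_i$.
An operator on $\mathcal H_i$ is always extended by the identity on the other qudits.
We write $\|\cdot\|$ for the operator norm, $\tr$ for the trace normalized by $\tr\mathbb I=1$, and
\begin{equation}
\ldb\cdots\rdb=\E\,\tr(\cdots).
\end{equation}

Two interactions \emph{overlap} if their supports intersect; in particular, each overlaps itself.
The dependency graph $\mathcal{DG}$ joins distinct overlapping interactions.
Throughout we assume that
\begin{equation}
\label{eq:dim}
\text{any two overlapping interactions, equal or not, share a qudit with } N_q\ge N\ge3.
\end{equation}
The main case is $N_q=N$ for all $q$.

Roughly, a heap is a product of functions of single interactions in which no two factors can be merged by moving them past factors they do not overlap.
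Heap freeness is the statement that the trace moment of a heap of traceless factors tends to zero as $N\to\infty$.

Our proof builds the product one factor at a time and tracks where it lies in a Hilbert space.
In Sec.~\ref{sec:signs} we define this space and a projector $Q_i$ for each interaction.
Up to small errors, a traceless function of $O^i$ sends the kernel of $Q_i$ into its range, and that range lies in the kernel of $Q_k$ for every neighbor $k$ in $\mathcal{DG}$.
A heap therefore ends up near the range of some $Q_i$, where all trace moments are zero.
Section~\ref{sec:heap} states the theorem and makes this argument precise.
Section~\ref{sec:cumulant} recovers the limits of general correlators.

Three lines of earlier work bear on this paper.

The first concerns the theorem itself.
Heap freeness is the $\Lambda$-freeness of M{\l}otkowski~\cite{Mlotkowski}, also called $\varepsilon$-freeness~\cite{SW}.
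Morampudi and Laumann derive it from an expansion in stacked planar diagrams.
Charlesworth and Collins~\cite{CC} independently gave what is, to our knowledge, the simplest previous proof.
Both arguments start from the Weingarten formula and the asymptotics of the Weingarten function~\cite{CS}.
They count index loops on each qudit, identify the leading terms with non-crossing partitions, and find a singleton block in each of those.
Gilliers and Jekel~\cite{GJ} recently extended the theorem by the same method, and Ref.~\cite{perm} treats random permutations.
None of these steps appears below.
The cost is a slower rate in $N$, which we discuss in Sec.~\ref{sec:discussion}.

The second concerns a single qudit, where the theorem is Voiculescu's~\cite{Voiculescu}.
Hadwin, Li and Shen~\cite{HLS} prove that case from the invariance of Haar measure by counting patterns of coinciding indices.
The idea that a little discrete randomness, combined with unitaries having small entries, suffices for freeness is due to Tulino, Caire, Shamai and Verd\'u~\cite{TCSV} and to Anderson and Farrell~\cite{AF}.
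The latter use random signed permutations and a combinatorial estimate.

The third supplies our tools.
Reading the Fourier variable of a random sign matrix as a record of visited basis states, and projecting on membership in that record, is Zhandry's compressed oracle technique~\cite{Zhandry}; Ma and Huang~\cite{MH} developed a version for Haar unitaries.
Bounding the degree by the number of sign matrices is the first step of the polynomial method~\cite{Beals}.
Ping-pong is the classical way to recognize a free product of groups~\cite{Harpe}, and versions with orthogonal projectors are familiar in operator algebras~\cite{Powers}.
What we add is the observation that these devices together prove heap freeness.

\section{Random signs and record projectors}
\label{sec:signs}

Fix a string of interactions $i_1,\dots,i_p$ and deterministic traceless operators $a_j$ on $\mathcal H_{i_j}$ with $\|a_j\|\le1$. Put
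\begin{equation}
\label{eq:W}
W^j=U^{i_j}a_jU^{i_j\dagger}.
\end{equation}
We discard the interactions absent from the string, so that all labels lie in $\{1,\dots,p\}$.

\subsection{Inserting signs}

For each interaction $i$, take a deterministic orthonormal basis $\{e_x\}_{x\in X_i}$ of $\mathcal H_i$, to be specified in Sec.~\ref{sub:small}.
The index sets $X_i$ are disjoint, with union $X$.
Let $P_x=|e_x\rangle\langle e_x|$.
Draw uniform signs $s_x=\pm1$ for $x\in X$, independently of one another and of the $U^i$, and set
\begin{equation}
D_i=\sum_{x\in X_i}s_xP_x,\qquad \Wt^j=D_{i_j}W^jD_{i_j}.
\end{equation}
For every value of the signs, the $D_iU^i$ are again independent Haar unitaries.
Hence $(\Wt^1,\dots,\Wt^p)$ has the same law as $(W^1,\dots,W^p)$.
We may therefore work with the $\Wt^j$ and take the average $\E_s$ over the signs first, with the $U^i$ held fixed.

\subsection{Record projectors}
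\label{sub:record}

An operator $f$ on the $n$ qudits which depends on the signs has a unique expansion
\begin{equation}
f=\sum_{R\subseteq X}s_Rf_R,\qquad s_R=\prod_{x\in R}s_x ,
\end{equation}
with $f_R$ independent of the signs.
We call $R$ the \emph{record}.
The \emph{degree} of $f$ is the largest $|R|$ with $f_R\neq0$.
The monomials $s_R$ are orthonormal, so these operators form a Hilbert space with
\begin{equation}
\label{eq:parseval}
\|f\|_2^2=\E_s\tr f^\dagger f=\sum_R\tr f_R^\dagger f_R .
\end{equation}
The $D_i$, $W^j$ and $\Wt^j$ act on this space by left multiplication.
They are contractions, and $D_i$ is unitary and self-adjoint.

The \emph{record projector} of interaction $i$ keeps the basis states of $\mathcal H_i$ that appear in the record:
\begin{equation}
Q_if=\sum_Rs_R\,P^i_R\,f_R,\qquad P^i_R=\sum_{x\in R\cap X_i}P_x .
\end{equation}
It is an orthogonal projector, and $Q_i\mathbb I=0$ because $P^i_\emptyset=0$.
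It obeys three rules.
\begin{itemize}
\item (locality) If $i$ does not overlap $i_j$, then $Q_i$ commutes with $\Wt^j$.
\item (exchange) $(1-Q_i)D_i=D_iQ_i$ and $D_i(1-Q_i)=Q_iD_i$.
\item (small corners) Let $B$ be independent of the signs, with $\|P_xBP_y\|\le\epsilon$ for all $x\in X_i$ and $y\in X_k$. If $f$ has degree at most $r$, then $\|Q_iBQ_kf\|_2\le r\epsilon\|f\|_2$.
\end{itemize}

For locality, note that $P^i_R$ commutes with operators on other qudits.
Multiplying by a sign $s_y$ with $y\notin X_i$ leaves $R\cap X_i$ unchanged, so it also commutes with $Q_i$.
The operator $\Wt^j$ is built from these two kinds of operations.

For exchange, note that the space is spanned by the vectors $s_RP_xA$ with $x\in X_i$ and $A$ independent of the signs.
Such a vector is fixed by $Q_i$ if $x\in R$ and annihilated otherwise.
The operator $D_i$ multiplies it by $s_x$, which switches whether $x\in R$.

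For small corners, take any states $\phi,\psi$.
The Cauchy--Schwarz inequality gives
\begin{equation}
|\langle\phi,P^i_RBP^k_R\psi\rangle|
\le\epsilon\sum_{x\in R\cap X_i}\|P_x\phi\|\sum_{y\in R\cap X_k}\|P_y\psi\|
\le\epsilon|R|\,\|\phi\|\,\|\psi\| .
\end{equation}
Since $Q_iBQ_k$ multiplies the coefficient $f_R$ by $P^i_RBP^k_R$, the rule follows from Eq.~\eqref{eq:parseval}.

\subsection{Small matrix elements}
\label{sub:small}

We will use the last rule with $B=\mathbb I$ and with $B=W^j$.
Let $\epsilon$ be the largest of the numbers
\begin{equation}
\label{eq:eps}
\begin{aligned}
&\|P_xP_y\|, &&x\in X_i,\ y\in X_k,\ \text{with $i\neq k$ overlapping},\\
&\|P_xW^jP_y\|, &&x,y\in X_{i_j},\ 1\le j\le p .
\end{aligned}
\end{equation}
It depends on the $U^i$ but not on the signs.
We claim that the bases can be chosen so that
\begin{equation}
\label{eq:epsbound}
\E\,\epsilon\le22\,p\sqrt{\ln N/N}.
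\end{equation}
This combines two standard facts, which we prove for completeness.

\emph{Quadratic phases give nearly unbiased bases} (cf.~\cite{WF}).
On a qudit of dimension $L$, put $\omega=\exp(2\pi\sqrt{-1}/L)$ and assign to interaction $i$ the orthonormal basis
\begin{equation}
v^i_\alpha=L^{-1/2}\sum_{z\in\mathbb Z_L}\omega^{iz^2+\alpha z}|z\rangle,\qquad\alpha\in\mathbb Z_L .
\end{equation}
For $k\ne i$, expand the squared overlap and let $h$ be the difference of the two summation variables:
\begin{equation}
|\langle v^i_\alpha,v^k_\beta\rangle|^2
\le\frac1{L^2}\sum_{h\in\mathbb Z_L}\Big|\sum_{z\in\mathbb Z_L}\omega^{2(k-i)hz}\Big|
=\frac{\gcd(2|k-i|,L)}{L}\le\frac{2p}{L}.
\end{equation}
Let $\{e_x\}_{x\in X_i}$ be the tensor product of the bases $v^i$ over $\partial i$.
If $i\ne k$ overlap, then $P_xP_y$ is a tensor product of single-qudit contractions.
On a shared qudit the factor has norm $|\langle v^i_\alpha,v^k_\beta\rangle|$ for some $\alpha,\beta$.
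By Eq.~\eqref{eq:dim}, the first line of Eq.~\eqref{eq:eps} is at most $\sqrt{2p/N}$.

\emph{A randomly rotated traceless matrix has small entries} (an instance of L\'evy concentration).
Let $a$ be a traceless Hermitian $d\times d$ matrix with eigenvalues $\mu\in[-1,1]$, where $d\ge3$.
A standard complex Gaussian vector is $g=\|g\|u$, with $u$ uniform on the sphere and independent of $\|g\|$, and $\E\|g\|^2=d$.
For $|t|\le1/2$, Jensen's inequality gives
\begin{equation}
\E\,e^{td\langle u,au\rangle}\le\E\,e^{t\langle g,ag\rangle}=\prod_\mu\frac1{1-t\mu}\le\prod_\mu e^{t\mu+t^2}=e^{t^2d}.
\end{equation}
Taking $t=\pm\delta/2$ shows that $|\langle u,au\rangle|>\delta$ has probability at most $2e^{-d\delta^2/4}$; for $\delta>1$ the event is empty.
Now let $b=UaU^\dagger$ with $U$ Haar.
The same tail bound holds for $\langle v,bv\rangle$, for every fixed unit vector $v$.
For $x\ne y$, polarization gives
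\begin{equation}
\langle e_x,be_y\rangle=\frac12\sum_{c^4=1}\bar c\,\langle v_c,bv_c\rangle,\qquad v_c=\frac{e_x+ce_y}{\sqrt2}.
\end{equation}
Thus at most $4d^2$ unit vectors control all entries of $b$, and each entry has modulus at most one.
A union bound with $\delta=4\sqrt{\ln d/d}$ yields
\begin{equation}
\E\max_{x,y}|\langle e_x,be_y\rangle|\le2\delta+8d^{-2}\le10\sqrt{\ln d/d}.
\end{equation}
For non-Hermitian $a$, splitting into Hermitian and anti-Hermitian parts doubles the bound.

Apply this to each $a_j$, with $d=\dim\mathcal H_{i_j}\ge N$.
Since $\ln d/d$ decreases for $d\ge3$, we get $\E\,\epsilon\le\sqrt{2p/N}+20p\sqrt{\ln N/N}$, which implies Eq.~\eqref{eq:epsbound}.

\section{Heap freeness}
\label{sec:heap}

\subsection{Heaps}

We call the string $i_1,\dots,i_p$, with $p\ge1$, a \emph{heap} if any two occurrences of the same interaction are separated by an occurrence of one of its neighbors in $\mathcal{DG}$.
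The canonical heaps of Ref.~\cite{ML} have this property, and it is the condition used in Refs.~\cite{SW,CC}.

The \emph{successor} of a position $j$ is the least $l>j$ such that $i_l$ overlaps $i_j$, if there is one.
We need just one fact about heaps: if $l$ is the successor of $j$, then $i_l\neq i_j$.
Otherwise these would be two occurrences of $i_j$ with no neighbor between them.
For example, when $\mathcal{DG}$ is the path $A-B-C$, the string $ACBCA$ is a heap.
Taking successors from position $1$ leads to $3$, then to $4$, and stops.

\subsection{Vanishing of centralized heaps}

\begin{theorem}
Assume Eq.~\eqref{eq:dim}.
Let $i_1,\dots,i_p$ be a heap, let $a_j$ be a deterministic traceless operator on $\mathcal H_{i_j}$, and let $W^j=U^{i_j}a_jU^{i_j\dagger}$ with independent Haar unitaries $U^i$. Then
\begin{equation}
\label{eq:main}
\big|\ldb W^1\cdots W^p\rdb\big|\le\E\,\big|\tr W^1\cdots W^p\big|\le90\,p^3\sqrt{\frac{\ln N}{N}}\;\prod_{j=1}^p\|a_j\| .
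\end{equation}
In particular, if the $\|\lambda^i\|$ stay bounded as $N\to\infty$, the interactions become heap free: for every fixed heap and all polynomials $F_1,\dots,F_p$,
\begin{equation}
\label{eq:heapfree}
\Big\ldb\big(F_1(O^{i_1})-\ldb F_1(O^{i_1})\rdb\big)\cdots\big(F_p(O^{i_p})-\ldb F_p(O^{i_p})\rdb\big)\Big\rdb\longrightarrow0 .
\end{equation}
\end{theorem}

\emph{Proof.}
Equation~\eqref{eq:heapfree} follows from Eq.~\eqref{eq:main} with $a_j=F_j(\lambda^{i_j})-\tr F_j(\lambda^{i_j})$.
To prove Eq.~\eqref{eq:main}, rescale so that $\|a_j\|\le1$, insert the signs as in Sec.~\ref{sec:signs}, and fix the $U^i$.
Define
\begin{equation}
f^j=\Wt^j\cdots\Wt^p,\qquad f^{p+1}=\mathbb I,\qquad\eta_j=\|(1-Q_{i_j})f^j\|_2 .
\end{equation}
Each $f^j$ has $\|f^j\|_2\le1$ and degree at most $2(p-j+1)$.
Fix $j$ and abbreviate $Q=Q_{i_j}$ and $D=D_{i_j}$.

\emph{Ping.}
The exchange rule gives
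\begin{equation}
(1-Q)\,\Wt^j\,(1-Q)=D\,QW^jQ\,D .
\end{equation}
Since $Df^{j+1}$ has degree at most $2p$, the small corners rule shows that this operator sends $f^{j+1}$ to a vector of norm at most $2p\epsilon$.
Splitting $f^{j+1}=(1-Q)f^{j+1}+Qf^{j+1}$, we find
\begin{equation}
\label{eq:ping}
\eta_j\le2p\epsilon+\|Qf^{j+1}\|_2 .
\end{equation}

\emph{Pong.}
By locality, $Q$ passes through the factors of $f^{j+1}$ until it meets the successor of $j$.
If there is no successor, it reaches $\mathbb I$, and $Qf^{j+1}=0$.
If the successor is $l$, then $i_l$ and $i_j$ are distinct and overlap, so the small corners rule with $B=\mathbb I$ gives
\begin{equation}
\label{eq:pong}
\|Qf^{j+1}\|_2\le\|Qf^l\|_2\le\|QQ_{i_l}f^l\|_2+\eta_l\le2p\epsilon+\eta_l .
\end{equation}

Start at $j=1$ and follow successors.
At most $p$ positions are visited, so Eqs.~\eqref{eq:ping} and \eqref{eq:pong} give
\begin{equation}
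\eta_1\le4p^2\epsilon .
\end{equation}
Now write $f=f^1$ and $i=i_1$.
The expansion of $Q_if$ has no constant term, so $\E_s\tr Q_if=0$ and $|\E_s\tr f|\le\eta_1$.
Together with Eq.~\eqref{eq:epsbound}, this already proves heap freeness.

To put the modulus inside the average, use Cauchy--Schwarz and $\tr P^i_R\le|R|/N$:
\begin{equation}
\E_s|\tr Q_if|^2=\sum_R|\tr P^i_Rf_R|^2\le\sum_R(\tr P^i_R)(\tr f_R^\dagger f_R)\le\frac{2p}N .
\end{equation}
Since $\E_s|\tr(1-Q_i)f|\le\eta_1$, we obtain
\begin{equation}
\label{eq:signsonly}
\E_s\big|\tr\Wt^1\cdots\Wt^p\big|\le4p^2\epsilon+\sqrt{2p/N}.
\end{equation}
Averaging over the $U^i$ with Eq.~\eqref{eq:epsbound} gives Eq.~\eqref{eq:main}. QED.

\medskip
For a fixed heap, the limit is still zero if we assume only that each $\tr|a_j|^{2p}$ stays bounded.
Delete the singular values of $a_j$ above a level $K$ and subtract the trace of what remains.
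The result is traceless and has norm at most $2K$.
It differs from $a_j$ by at most $2K^{-1}(\tr|a_j|^{2p})^{1/p}$ in the normalized Schatten $p$-norm.
By H\"older's inequality, $\tr W^1\cdots W^p$ changes by $O(1/K)$, uniformly in $N$.
Now let $N\to\infty$ and then $K\to\infty$.

\section{General correlators and the free cumulant expansion}
\label{sec:cumulant}

The usual centering argument~\cite{SW,ML} passes from heaps to arbitrary strings.
Fix the supports, and suppose that the $\|\lambda^i\|$ are bounded and that every moment $\tr(\lambda^i)^m$ converges as $N\to\infty$.
Let $Y^j=F_j(O^{i_j})$, for any fixed string and any polynomials.
Then $\tr Y^1\cdots Y^p$ converges in mean to a constant which depends on the model only through $\mathcal{DG}$ and the limiting moments of the $\lambda^i$.

We argue by induction on $p$, the empty string being trivial.
If the string is not a heap, choose a closest pair of equal interactions with no neighbor between them.
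Nothing between these two factors overlaps them, so they merge and the string gets shorter.
If the string is a heap, multiply out $\tr\prod_j(Y^j-\tr Y^j)$, which tends to zero in mean by Eq.~\eqref{eq:main}.
One term is $\tr Y^1\cdots Y^p$.
The others are traces of shorter strings with convergent deterministic coefficients.
This completes the induction.
Because the traces are bounded, averages of products of traces also factorize in the limit.

A closed form for the limit comes from an algebraic result of Speicher and Wysocza\'nski~\cite[Theorem~5.2]{SW}, which played no part in the proof above.
Suppose that unital subalgebras $\mathcal A_i$ of an algebra with a unital linear functional $\varphi$ commute whenever their labels do not overlap, and that $\varphi$ vanishes on heaps of $\varphi$-centered elements.
Their theorem states that, for all $Y^j\in\mathcal A_{i_j}$,
\begin{equation}
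\label{eq:cumulant}
\varphi(Y^1\cdots Y^p)=\sum_{\tau}\ \prod_{\{j_1<\dots<j_m\}\in\tau}\kappa_m(Y^{j_1},\dots,Y^{j_m}).
\end{equation}
Here the $\kappa_m$ are the free cumulants of $\varphi$.
The sum is over partitions $\tau$ of $\{1,\dots,p\}$ in which each block carries a single interaction and two blocks cross only if their interactions do not overlap.

Take the algebra generated by symbols $O^i$, with non-overlapping symbols commuting, and let $\varphi=\lim_N\ldb\cdot\rdb$.
Equation~\eqref{eq:heapfree} verifies the hypothesis.
Equation~\eqref{eq:cumulant} is then the expansion over dependency partitions of Ref.~\cite{ML}.

\section{Discussion and open questions}
\label{sec:discussion}

We have derived heap freeness from three rules for the record projectors and two standard estimates on matrix elements.
Haar measure was used only to insert the signs and to make the entries of each $W^j$ small.
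Indeed, Eq.~\eqref{eq:signsonly} holds for any heap of deterministic contractions $W^j$ on the $\mathcal H_{i_j}$ and any bases, with $\epsilon$ defined by Eq.~\eqref{eq:eps}.
The bound~\eqref{eq:main} is independent of $n$ and $M$.
For factors of norm at most one, it tends to zero even for growing heaps, provided $p=o\big((N/\ln N)^{1/6}\big)$.

The argument proves the full limit theorem, but it does not compute corrections to the limit.
At fixed $p$ and equal qudit dimensions, the Weingarten expansion~\cite{ML,CC} gives $O(N^{-2})$ for the averaged trace of a centralized heap, which is much smaller than our bound.
That expansion remains the appropriate tool for the $1/N$ series.

We close with three questions.
\begin{enumerate}
\item Can a refinement of the record projectors recover the rate $N^{-2}$ with a constant polynomial in $p$?
\item Finer projectors could record more than the interaction that acted last. Do they give access to the fluctuations of traces?
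\item Does a similar argument control operator norms of polynomials in the $O^i$, and so the edges of the spectrum of $H$?
\end{enumerate}

\end{document}
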